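\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,paralist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\newtheorem*{remark}{Remark}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Equicontinuity in Dynamic Models\\ with Threshold Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies recursions with iid shocks in which parameter-dependent thresholds select the law of motion, so that every discontinuity feeds back into the future path. Suppose that near-ties at the thresholds are unlikely and that, with the regimes held fixed, the path and its sensitivity grow at most polynomially in time. Then geometric moment contraction at fixed parameter values, with common constants, implies stochastic equicontinuity and a functional central limit theorem for piecewise Lipschitz moment functions whose envelope has more than two moments. No mixing or bracketing condition is imposed. Under additional drift and local contraction conditions, equicontinuity holds for all such functions, uniformly in the starting value, if and only if any two paths can meet. If they cannot, uniformly ergodic models with bounded moment functions lose at most a factor $\sqrt{\log n}$, and this loss can occur. The results apply to simulated moments estimators that use one long, unsmoothed path.
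\end{abstract}

\section{Introduction}
An estimator with a discontinuous criterion can be analyzed like a smooth one once stochastic equicontinuity is known. Hagemann (2014) obtains this property without mixing. He replaces the mixing condition of Andrews and Pollard (1994) by a coupling condition and shows that geometric moment contraction survives passage through an indicator function. Dehling, Durieu, and Tusche (2014) and Phandoidaen and Richter (2022) treat other function classes and dependence conditions. All of these results take a bound on bracketing numbers as an input. Such bounds are routine when the indicator is applied to a time series that does not depend on the parameter. They are not routine when the indicator is part of the law of motion, as in models of discrete choice, lumpy adjustment, or regime switching. A small change in the parameter then reverses one decision, which moves the state, which may reverse further decisions.

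The literature on simulation estimators has developed on either side of this difficulty. Pakes and Pollard (1989) allow discontinuities but verify equicontinuity for independent observations. Lee and Ingram (1991) and Duffie and Singleton (1993) allow a long dependent path but need it to be smooth in the parameter for asymptotic normality. Santos (2003) proves consistency for continuous dynamics, and Forneron (2023) imposes a contraction condition on the transition as a whole. Bruins et al.\ (2018) and Frazier, Oka, and Zhu (2019) change the simulator so as to remove the jumps. I am not aware of a general equicontinuity theorem for the unmodified path.

This paper gives one for recursions of the form
\begin{equation}\label{eq:model}
X_i=\varphi_{r_i}(\theta,X_{i-1},\eps_i),\qquad r_i=\bigl(1\{g_j(\theta,X_{i-1},\eps_i)\le 0\}\bigr)_{j\le J},\qquad X_0=x.
\end{equation}
The shocks $(\eps_i)_{i\in\mathbb Z}$ are iid and non-degenerate. The parameter lies in a compact set $\Theta\subset\mathbb R^k$ and the state in a closed, possibly unbounded set $\mathcal X\subset\mathbb R^d$. The regime $r_i\in\{0,1\}^J$ selects the branch $\varphi_{r_i}$, and the jumps between branches need not be small. The standing assumptions are that each $g_j$ is unlikely to be near zero and that nothing grows faster than polynomially while the regimes are held fixed.

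There are three main results, all for piecewise Lipschitz moment functions. Theorem \ref{t:equi} shows that, given an envelope with more than two moments, it suffices to check that two paths with the \emph{same} parameter merge geometrically fast. Theorem \ref{t:iff} shows that, under drift and local contraction conditions, a purely qualitative property is necessary and sufficient: any two paths must be able to meet. Necessity refers to equicontinuity for all moment functions, uniformly in the starting value. It extends to fixed starting values if $\Theta$ is connected and paths can meet at one parameter value. Theorem \ref{t:log} bounds the damage by a sharp factor $\sqrt{\log n}$ when the model is only uniformly ergodic and the moment function is bounded.

The main tool is a branching process that contains the regime histories of all nearby parameter values at once. Noise in the thresholds makes branching rare, and merging of paths makes the stray branches die out. Counting histories is familiar from the work of Buzzi (2001) on deterministic piecewise isometries, and running a recursion from all starting values at once is the device of Propp and Wilson (1996). For continuous random dynamical systems, it is known that local stability and the possibility of meeting produce synchronization; see Flandoli, Gess, and Scheutzow (2017) and Newman (2018). One step in Theorem \ref{t:iff} is a quantitative version of that principle for discontinuous maps.

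Throughout, $|\cdot|$ is a fixed norm, $B_u=\{x\in\mathcal X:|x|\le u\}$ for $u\ge1$, and $\Vert\cdot\Vert_Q$ is the $L^Q$ norm. Distances on $\Theta\times\mathcal X$ are $|\theta-\theta'|+|x-x'|$. All maps in \eqref{eq:model} are measurable. Statements about suprema refer to outer probability $\prob^*$ and outer expectation $\ev^*$. The constant $C$ may change from line to line.

\section{Stochastic Equicontinuity with Threshold Feedback}\label{sec:main}

Write $X_i(\theta,x)$ for the solution of \eqref{eq:model}. A \emph{moment function} $f$ consists of one real-valued function $f_r$ for each regime. Its \emph{output} and empirical process are
\[
F_i(\theta,x):=f_{r_i}\bigl(\theta,X_{i-1}(\theta,x),\eps_i\bigr),\qquad
\nu_n(\theta,x):=n^{-1/2}\sum_{i=1}^n\bigl(F_i(\theta,x)-\ev F_i(\theta,x)\bigr).
\]
Indicators that enter only the moment function can be included among the $g_j$. The property of interest is that, for all $\epsilon>0$ and $v\ge1$,
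\begin{equation}\label{eq:se}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\prob^*\Bigl(\sup_{|\theta-\theta'|<\delta}\ \sup_{x,x'\in B_v}|\nu_n(\theta,x)-\nu_n(\theta',x')|>\epsilon\Bigr)=0.
\end{equation}
The points $x$ and $x'$ need not be close, so the starting value may depend on $\theta$ in any bounded way. Four examples show where the question arises.

\begin{example}[Dynamic discrete choice]\label{ex:ddc}
As in Rust (1987), an agent in state $x$ picks one of finitely many actions $a$, receives $u_a(\theta,x)+e_a$, and moves to $\psi_a(\theta,x,\zeta)$. The $e_a$ are iid Gumbel and independent of $\zeta$. With a fixed discount factor $\beta\in[0,1)$, the agent maximizes $v_a+e_a$, where
\[
v_a(\theta,x)=u_a(\theta,x)+\beta\,\ev V\bigl(\theta,\psi_a(\theta,x,\zeta)\bigr),\qquad V=\log\textstyle\sum_a\exp v_a.
\]
This is \eqref{eq:model} with $\eps=(e,\zeta)$ and thresholds $v_a-v_{a'}+e_a-e_{a'}$ for $a<a'$.
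\end{example}

\begin{example}[Lumpy adjustment]\label{ex:lumpy}
A target price or capital stock follows $Z_i=\varrho Z_{i-1}+\sigma\eps_i$. The actual level is $K_i=K_{i-1}$ if $|K_{i-1}-Z_i|\le S$ and $K_i=Z_i$ otherwise. Here $X_i=(K_i,Z_i)$ and $\theta=(\varrho,\sigma,S)$. The state is unbounded, and the inaction branch has a unit root.
\end{example}

\begin{example}[Threshold autoregression]\label{ex:tar}
Let $Z_i=X_{i-1}+\eps_i$ and $X_i=\omega_{r_i}+\varrho_{r_i}Z_i$ with $r_i=1\{Z_i\le t\}$ and $\theta=(\omega_0,\omega_1,\varrho_0,\varrho_1,t)$. If only $r_i$ is observed, this is a binary choice model with a lagged outcome and a lagged latent variable.
\end{example}

\begin{example}[Regime switching]\label{ex:switch}
A chain on $\{-1,1\}$ changes state with probability $\theta\in[1/4,3/4]$. Given uniform variables $U_i$, one simulator sets $X_i=-X_{i-1}$ exactly when $U_i\le\theta$. Another sets $X_i=1$ exactly when $U_i$ is at most the conditional probability of that state. For each $\theta$, the two paths have the same law. It turns out that only the second simulator gives stochastic equicontinuity for all moment functions considered below.
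\end{example}

The assumptions separate the smooth part of the dynamics from the jumps. For a \emph{word} $w=(w_1,\dots,w_n)$ of regimes, the \emph{frozen path} $X^w(\theta,x)$ is the state reached at time $n$ when $r_i$ in \eqref{eq:model} is replaced by $w_i$. Consider a collection of random functions of $(\theta,x)$ in which each member has an order $n$ and depends only on $\eps_1,\dots,\eps_n$. Call it \emph{tame} if there are $c,q>0$ and variables $\Lambda_n=\Lambda_n(\eps_1,\dots,\eps_n)$ with $\ev\Lambda_n^q\le Cn^c$ such that, for all $u\ge1$, every member of order $n$ has supremum and Lipschitz constant at most $\Lambda_nu^c$ on $\Theta\times B_u$.

\begin{assumption}\label{as:tame}
\begin{inparaenum}[\upshape(i)]
\item\label{as:tame1} The frozen paths $X^w(\theta,x)$, with order equal to the length of $w$, and the functions $g_j(\theta,x,\eps_1)$ are tame.
\item\label{as:tame2} There are $C,c,q>0$ such that $\prob(|g_j(\theta,x,\eps_1)|\le\delta)\le Cu^c\delta^q$ for all $j$, $\theta\in\Theta$, $u\ge1$, $x\in B_u$, and $\delta>0$.
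\end{inparaenum}
\end{assumption}

A moment function is \emph{admissible} if the functions $f_r(\theta,x,\eps_1)$ are tame and, for some $\gamma>0$ and every $v$, $\sup_n\ev^*\sup_{\Theta\times B_v}|F_n|^{2+\gamma}<\infty$. It is \emph{bounded} if every $f_r$ is bounded. The dependence condition is a truncated form of the geometric moment contraction of Wu and Shao (2004): for some $C,c>0$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:gmc}
\sup_{\theta\in\Theta}\ \sup_{x,x'\in B_u}\ev\bigl(1\wedge|X_n(\theta,x)-X_n(\theta,x')|\bigr)\le Cu^c\alpha^n\qquad\text{for all }n,u\ge1.
\end{equation}

\begin{remarks}
\begin{inparaenum}[(i)]
\item Frozen paths contain no indicators, so Assumption \ref{as:tame}\eqref{as:tame1} is checked with the chain rule. It allows unit roots within regimes.
\item The supremum in \eqref{eq:gmc} is outside the expectation, as in Assumption 1(i) of Hagemann (2014). His further conditions on the number and dependence of brackets have no counterpart here.
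\end{inparaenum}
\end{remarks}

\begin{theorem}\label{t:equi}
Suppose Assumption \ref{as:tame} and \eqref{eq:gmc} hold and $f$ is admissible.
\begin{compactenum}[\upshape(i)]
\item The process $\nu_n$ satisfies \eqref{eq:se}. If $f$ is bounded, then for any $Q\ge1$ the probability in \eqref{eq:se} can be replaced by the $Q$th moment of the supremum.
\item The output at time $i$ of the path started from $x$ at time $i-n$ converges in $L^2$ to a stationary limit $F_i^\circ(\theta)$ that does not depend on $x$. The mean $\mu(\theta):=\ev F_0^\circ(\theta)$ is continuous, and $\ev F_n(\theta,x)=\mu(\theta)+O(n^{-2})$ uniformly on each $\Theta\times B_v$.
\item The process $\nu_n(\cdot,x)$ converges weakly in $\ell^\infty(\Theta)$ to a centered Gaussian process with continuous paths and covariance $\Gamma(\theta,\theta')=\sum_{h\in\mathbb Z}\operatorname{Cov}(F_0^\circ(\theta),F_h^\circ(\theta'))$.
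\end{compactenum}
\end{theorem}

\begin{remark}
Polynomial growth in Assumption \ref{as:tame}\eqref{as:tame1} cannot be replaced by exponential growth. Take $\eps_i$ uniform on $[0,2\pi]$, $\Theta=[1,10]$, $X_0=0$, and
\[
F_i=1\{\cos(X_{i-1}+\eps_i)\ge1/2\},\qquad X_i=(4X_{i-1}+\theta)F_i.
\]
Then $\ev F_i=1/3$, and \eqref{eq:gmc} holds because two paths reset together with probability at least $1/3$ in each period. At the first time with $F_i=1$, the state equals $\theta$ and covers an interval of length more than $8\pi/3$. Any closed interval of length at least $8\pi/3$ contains a closed interval of length $2\pi/3$ on which the next output is one. The next state then again covers length at least $8\pi/3$. By nested intervals, some $\theta$ never resets again, so even the uniform law of large numbers fails. Exceptional parameters of a similar kind appear in Gorodetski and Kleptsyn (2021).
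\end{remark}

The usual criteria for \eqref{eq:gmc} require a Lipschitz transition and do not apply to \eqref{eq:model}. The next theorem supplies a replacement. Say that \emph{paths can meet at $\theta$} if, for all $x,x'\in\mathcal X$, there is a $u$ such that for every $\delta>0$,
\[
\prob\bigl(X_n(\theta,x)\in B_u,\ |X_n(\theta,x)-X_n(\theta,x')|<\delta\bigr)>0\quad\text{for some }n.
\]
This involves no rate and no uniformity.

\begin{assumption}\label{as:stable}
There are an integer $T\ge1$, $s\in(0,1]$, $\rho\in(0,1)$, and $C$ such that for all $\theta$ and $x$,
\begin{inparaenum}[\upshape(i)]
\item\label{as:stable1} $\ev|X_T(\theta,x)|^s\le\rho|x|^s+C$ and
\item\label{as:stable2} $\ev\,\ell(\theta,x)^s\le\rho$,
\end{inparaenum}
where $\ell(\theta,x)$ is the Lipschitz constant of $X^w(\theta,\cdot)$ and $w$ consists of the first $T$ regimes of the path from $(\theta,x)$.
\end{assumption}

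\begin{theorem}\label{t:iff}
Under Assumptions \ref{as:tame} and \ref{as:stable}, the following are equivalent:
\begin{compactenum}[\upshape(a)]
\item paths can meet at every $\theta\in\Theta$;
\item the contraction property \eqref{eq:gmc} holds;
\item \eqref{eq:se} holds for every admissible $f$.
\end{compactenum}
If $\Theta$ is connected and paths can meet at one or more points of $\Theta$, then these are also equivalent to
\begin{compactitem}
\item[\upshape(d)] for every admissible $f$ and every fixed $x$, the process $\nu_n(\cdot,x)$ is stochastically equicontinuous on $\Theta$.
\end{compactitem}
\end{theorem}

\begin{remark}
Some extra hypothesis is needed for (d), since the dynamics might not depend on $\theta$ at all. Also, (c) and (d) concern all admissible moment functions. A particular $f$ may be well behaved when (a) fails.
\end{remark}

Much survives even if paths cannot meet. Of the $2^{Jn}$ conceivable regime histories, only polynomially many occur.

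\begin{theorem}\label{t:log}
Suppose Assumption \ref{as:tame} holds and fix $v\ge1$.
\begin{compactenum}[\upshape(i)]
\item For some $D<\infty$, the number of histories $(r_1,\dots,r_n)$ generated as $(\theta,x)$ ranges over $\Theta\times B_v$ is $O_p(n^D)$.
\item Let $f$ be admissible and bounded, and suppose that for some function $\mu$,
\begin{equation}\label{eq:erg}
\sup_{n\ge1,\ \theta\in\Theta,\ x\in\mathcal X}\Bigl|\sum_{i=1}^n\bigl(\ev F_i(\theta,x)-\mu(\theta)\bigr)\Bigr|<\infty.
\end{equation}
Then $\sup_{\Theta\times B_v}|\nu_n|=O_p(\sqrt{\log n})$. This order cannot be improved in general, even under Assumption \ref{as:stable}.
\end{compactenum}
\end{theorem}

Condition \eqref{eq:erg} holds for every bounded $f$ if the chains \eqref{eq:model} are uniformly ergodic with constants that do not depend on $\theta$. Sharpness is shown in Example \ref{ex:switchc}.

For estimation, let $f$ be a vector of admissible moment functions, let $\Gamma$ be the long-run variance of $F_i^\circ(\theta_0)$, and let $W$ be positive definite. Let $\hat\mu_N$ be computed from $N$ observations that are independent of the simulation shocks. For bounded starting values $x(\theta)$, put
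\[
M_n(\theta):=W^{1/2}\Bigl(n^{-1}\sum_{i=1}^nF_i(\theta,x(\theta))-\hat\mu_N\Bigr).
\]
A \emph{simulated moments estimator} is any $\hat\theta$ with $|M_n(\hat\theta)|\le\inf_\Theta|M_n|+o_p(n^{-1/2})$ in Euclidean norm.

\begin{corollary}\label{c:smm}
Suppose Assumption \ref{as:tame} and \eqref{eq:gmc} hold, $n/N\to\tau\in(0,\infty)$, and $\sqrt N(\hat\mu_N-\mu(\theta_0))$ converges in law to $\mathcal N(0,\Sigma)$. Suppose $\theta_0$ is interior to $\Theta$ and is the only solution of $\mu(\theta)=\mu(\theta_0)$, and that $\mu$ has a derivative $G$ of rank $k$ at $\theta_0$. Then $\sqrt N(\hat\theta-\theta_0)$ is asymptotically normal with mean zero and variance
\[
(G^\top WG)^{-1}G^\top W(\Sigma+\Gamma/\tau)WG(G^\top WG)^{-1}.
\]
\end{corollary}

The rest of this section returns to the examples. In the first, differentiability of $\mu$ is proved as well.

\begin{example}[Dynamic discrete choice, continued]
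Let $\Theta$ and $\mathcal X$ be compact and convex with nonempty interiors. Suppose $u_a$, $\psi_a$, and the moment functions $f_a(\theta,x,\zeta)$ are twice continuously differentiable in $(\theta,x)$, with values and derivatives bounded uniformly in $\zeta$. Suppose $\Vert\partial_x\psi_a\Vert\le1$ for every action and $\Vert\partial_x\psi_1\Vert\le\bar\varrho<1$ for one action, such as replacing a machine or letting a stock depreciate.

Iterate the Bellman equation from $V=0$. The suprema of $\partial_xV$, $\partial_\theta V$, $\partial_{xx}V$, $\partial_{x\theta}V$, $\partial_{\theta\theta}V$, taken in this order, each satisfy a recursion $y_{l+1}\le C+\beta y_l$, where $C$ depends on the bounds for the earlier ones. Hence $V$ and the $v_a$ have Lipschitz gradients. Frozen paths have Lipschitz constants $O(n)$, and $e_a-e_{a'}$ has a bounded density, so Assumption \ref{as:tame} holds. With a fixed positive probability, $e_1$ is so large that action $1$ is chosen in every state. This gives Assumption \ref{as:stable} with $T=s=1$, and a run of such shocks shows that paths can meet. Theorems \ref{t:equi} and \ref{t:iff} therefore apply.

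Now fix $x$ and let $\mu_n(\theta)=\ev F_n(\theta,x)$. Integrating out the Gumbel shocks gives
\[
\mu_n(\theta)=\ev\sum_{a_1,\dots,a_n}f_{a_n}(\theta,X^{a_1\cdots a_{n-1}},\zeta_n)\exp\sum_{i=1}^n(v_{a_i}-V)(\theta,X^{a_1\cdots a_{i-1}}).
\]
The first two $\theta$-derivatives of a frozen path are $O(n)$ and $O(n^3)$. Those of the exponent are thus $O(n^2)$ and, almost everywhere, $O(n^4)$. The exponentials sum to one, so $\nabla\mu_n$ has Lipschitz constant $O(n^4)$. Since $\ev F_1(\theta,\cdot)$ is Lipschitz, \eqref{eq:gmc} and the Markov property give $\sup_\Theta|\mu_{n+1}-\mu_n|\le C\alpha^n$. A difference quotient with step $\alpha^{n/2}$ now yields $|\nabla\mu_{n+1}-\nabla\mu_n|\le Cn^4\alpha^{n/2}$ on compact subsets of the interior of $\Theta$. Hence $\mu$ is continuously differentiable there. For interior $\theta_0$, the only conditions on the model left to check in Corollary \ref{c:smm} are identification and rank.
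\end{example}

\begin{example}[Lumpy adjustment, continued]\label{ex:lumpyc}
Let $|\varrho|\le\bar\varrho<1$ and $\sigma,S>0$ on $\Theta$. Suppose $\eps_1$ has a finite mean and a bounded, everywhere positive density, and use the maximum norm. Along a frozen path, $K_n$ equals $K_0$ or one of $Z_1,\dots,Z_n$. Assumption \ref{as:tame} therefore holds with $\Lambda_n=C(1+\max_{i\le n}|\eps_i|)$. The drift condition follows from $|X_1|\le|Z_1|+S$. The inaction branch has Lipschitz constant $1$, the adjustment branch has constant at most $\bar\varrho$, and the probability of adjustment is bounded away from zero. This gives Assumption \ref{as:stable}.

By the drift condition, two given paths lie in a fixed ball at time $n-1$ with probability at least $1/2$. A shock from a suitable remote bounded interval makes both adjust. They are then in a fixed larger ball and at most $\bar\varrho^n|x-x'|$ apart, so paths can meet. Finally, $\sup_\theta|X_n|\le C(1+|x|+\sum_{i=1}^n\bar\varrho^{\,n-i}|\eps_i|)$. The frequency of adjustment is thus admissible, and so are powers of the adjustment size if $\eps_1$ has enough moments.
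\end{example}

\begin{example}[Threshold autoregression, continued]
Let $|\varrho_0|,|\varrho_1|\le\bar\varrho<1$ and let $\eps_1$ be as in Example \ref{ex:lumpyc}. Both branches are affine contractions, so Assumptions \ref{as:tame} and \ref{as:stable} hold with the same form of $\Lambda_n$ and $T=s=1$. Take $M>t+|x-x'|$. With positive probability, the path from $x$ has $Z_i\in[M,M+1]$ for all $i\le n$. Both paths then stay above the threshold and end at most $\bar\varrho^n|x-x'|$ apart. Hence \eqref{eq:se} and \eqref{eq:gmc} hold, whatever the size of the jump at the threshold.
\end{example}

\begin{example}[Regime switching, continued]\label{ex:switchc}
Add the threshold $g_2=x$. The regime then determines the next state, so the branches are constant and both simulators satisfy Assumptions \ref{as:tame} and \ref{as:stable}. Under the second, all paths coincide after $U_i\le1/4$, and \eqref{eq:se} holds. Under the first, the paths from $1$ and $-1$ never meet.

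To see what this costs, use the first simulator with $X_0=1$. Add independent random signs $\zeta_i$ to the shocks and take $F_i=1\{U_i\le\theta\}+X_{i-1}\zeta_i$. Then \eqref{eq:erg} holds with $\mu(\theta)=\theta$. The process $\nu_n$ is the uniform empirical process plus $\sum_it_i(\theta)\zeta_i$, where $t(\theta)=n^{-1/2}(X_{i-1}(\theta))_{i\le n}$ is a unit vector. The product $X_i(\theta)X_i(\theta')$ changes sign with probability $h=|\theta-\theta'|$ in each period, so
\begin{equation}\label{eq:orth}
\ev\langle t(\theta),t(\theta')\rangle^2=n^{-2}\sum_{i,j\le n}(1-2h)^{|i-j|}\le(nh)^{-1}.
\end{equation}
Take $L=\lfloor n^{1/4}\rfloor$ equally spaced parameters. By \eqref{eq:orth}, the corresponding vectors are pairwise at Euclidean distance at least one with probability $1-O(L^3/n)$. For such vectors, with entries bounded by $n^{-1/2}$, Sudakov's minoration for random signs bounds the conditional mean of $\max_\theta\sum_it_i(\theta)\zeta_i$ below by $\min\{\sqrt{\log L},\sqrt n\}/C$. The conditional variance is bounded by a universal constant. See Talagrand (2014, Section 5.3) for both facts. Thus $\sup_\theta|\nu_n|\ge\sqrt{\log n}/C$ with probability tending to one, and Theorem \ref{t:log}(ii) is sharp.

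The conclusion of Corollary \ref{c:smm} fails too. Let $W=1$, let $\theta_0$, $\hat\mu_N$, and $n/N$ be as in the corollary, and fix $K$ and $L$. Consider the points $\theta_l=\theta_0+(K+l/L)/\sqrt n$ for $l\le L$. Given $(U_i)$ and $\hat\mu_N$, the variables $\sum_it_i(\theta_l)\zeta_i$ are asymptotically independent standard normal by \eqref{eq:orth}. The remaining part of $\sqrt nM_n(\theta_l)$ is fixed by the conditioning and is $O_p(1)$ uniformly in $l$ and $L$. Letting $n$ and then $L$ grow, we find with probability approaching one a point with $\sqrt n(\theta_l-\theta_0)\ge K$ and $\sqrt n|M_n(\theta_l)|\le1/K$. If $K$ grows slowly enough, this yields a simulated moments estimator with $\sqrt n(\hat\theta-\theta_0)\to\infty$ in probability.
\end{example}

\appendix
\section*{Appendix}
\section{Proofs}

The following conventions apply throughout. For $w$ of length $n-1$, the functions
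\begin{equation}\label{eq:comp}
g_j\bigl(\theta,X^w(\theta,x),\eps_n\bigr)\qquad\text{and}\qquad f_r\bigl(\theta,X^w(\theta,x),\eps_n\bigr)
\end{equation}
are tame of order $n$. Indeed, taking all $\Lambda_n\ge1$ and $c\ge1$, their suprema and Lipschitz constants on $\Theta\times B_u$ are at most $2\Lambda_1(\eps_n)(\Lambda_{n-1}u^c)^{c+1}$, with $\Lambda_0=1$. The Cauchy--Schwarz inequality gives the required moment of small order. We may therefore use a single pair $c\ge1$, $q\in(0,1]$ in Assumption \ref{as:tame} and \eqref{eq:gmc}. Taking maxima and enlarging $c$, we may also let one variable $\Lambda_n$ cover all frozen paths and functions \eqref{eq:comp} of order at most $n$, together with $g_j(\cdot,\cdot,\eps_i)$ and $f_r(\cdot,\cdot,\eps_i)$ for $i\le n$. Fix a point $x_*\in\mathcal X$.

\begin{proof}[Proof of Theorem \ref{t:equi}]
The proof chains finite-memory approximations supplied by Lemma \ref{l:bracket} below. It uses one standard inequality. Consider $L$ stationary sequences $(Z_i)$, where each $Z_i$ is a function of $\eps_{i-m+1},\dots,\eps_i$ with $|Z_i|\le H$ and $\Vert Z_i\Vert_2\le\sigma$. Then
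\begin{equation}\label{eq:bern}
\Bigl\Vert\max\Bigl|\sum_{i=1}^n(Z_i-\ev Z_i)\Bigr|\Bigr\Vert_Q\le C_Q\Bigl(\sigma\sqrt{nm\log(1+L)}+Hm\log(1+L)\Bigr).
\end{equation}
To see this, split the sum into $m$ sums of independent terms and apply Bernstein's inequality and Lemma 2.2.10 of van der Vaart and Wellner (1996) to each.

\emph{Step 1: approximations.} Fix $v\ge|x_*|$ and take $A,u_0$ from Lemma \ref{l:bracket}. For $2^j\ge u_0$, let $m_j=\lceil A\log 2^j\rceil$. Let $\pi_j$ map $\Theta$ to a net of $O(2^{Akj})$ points of $\Theta$ with $|\pi_j\theta-\theta|\le2^{-Aj}/3$. Write $F_{i,n}(\theta,x)$ for the output at time $i$ of the path started from $x$ at time $i-n$, and put $Y_i^j(\theta)=F_{i,m_j}(\pi_j\theta,x_*)$.

Let $n\ge m_j$, $x\in B_v$, and $|\theta'-\pi_j\theta|\le2^{-Aj}$. The path defining $F_{i,n}(\theta',x)$ lies in $B_{2^j}$ at time $i-m_j$, except with probability at most $\prob(\Lambda_nv^c>2^j)\le Cn^c2^{-qj}$. Lemma \ref{l:bracket}, the envelope condition, and H\"older's inequality give
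\begin{equation}\label{eq:approx}
\Vert F_{i,n}(\theta',x)-Y_i^j(\theta)\Vert_2\le C\bigl(n^c2^{-qj}\bigr)^{\gamma/(4+2\gamma)}.
\end{equation}
Apply this with $n=m_{j+1}$ and with $n=m_j$. Since $m_j=O(j)$, there is a $b>0$ such that
\begin{equation}\label{eq:links}
\Vert Y_i^{j+1}(\theta)-Y_i^j(\theta)\Vert_2+\Vert Y_i^j(\theta')-Y_i^j(\theta)\Vert_2\le C2^{-bj}\qquad\text{if }|\theta-\theta'|\le2^{-Aj}/3.
\end{equation}
Hence $Y_i^j(\theta)$ converges in $L^2$, at rate $2^{-bj}$, to a stationary limit $F_i^\circ(\theta)$ with continuous mean. Put $j_n=\lceil a\log_2n\rceil$ for a large constant $a$. Then \eqref{eq:approx} with $j=j_n$ shows that $\Vert F_{i,n}(\theta,x)-F_i^\circ(\theta)\Vert_2=O(n^{-2})$ uniformly. This proves (ii).

\emph{Step 2: the finest level.} Let $H=n^t$ with $1/(2+\gamma)<t<1/2$, and let $[y]$ be $y$ clipped to the interval $[-H,H]$. Define
\[
G_n^j(\theta)=n^{-1/2}\sum_{i=1}^n\bigl([Y_i^j(\theta)]-\ev[Y_i^j(\theta)]\bigr).
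\]
Let $I_i(\theta)$ indicate failure of the event of Lemma \ref{l:bracket} for $u=2^{j_n}$, center $\pi_{j_n}\theta$, and the $m_{j_n}$ shocks ending at time $i$. With probability tending to one, $\Lambda_nv^c\le2^{j_n}$ and $\max_{i\le n}\sup_{\Theta\times B_v}|F_i|\le H$. On that event all paths from $\Theta\times B_v$ stay in $B_{2^{j_n}}$ up to time $n$. Simultaneously for all of them,
\[
\sum_{i=1}^n\bigl|F_i(\theta,x)-[Y_i^{j_n}(\theta)]\bigr|\le n2^{-j_n}+2H\Bigl(m_{j_n}+\sum_{i=1}^nI_i(\theta)\Bigr).
\]
There are polynomially many sequences $(I_i(\theta))$, and $\ev I_i(\theta)\le3n^{-a}$. By \eqref{eq:bern}, the supremum of the right-hand side is $O(H\log^2n)=o(\sqrt n)$ in $L^Q$. Moreover, $|\ev[Y_i^{j_n}(\theta)]-\mu(\theta)|\le C(H^{-1-\gamma}+n^{-ab})=o(n^{-1/2})$. Together with (ii), this gives
\begin{equation}\label{eq:fine}
\sup_{\Theta\times B_v}|\nu_n(\theta,x)-G_n^{j_n}(\theta)|\to0\quad\text{in probability.}
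\end{equation}
If $f$ is bounded, the exceptional event has probability $O(n^{c-aq})$ and the supremum is always $O(\sqrt n)$. Then \eqref{eq:fine} holds in $L^Q$ for large $a$.

\emph{Step 3: chaining.} Clipping does not increase the norms in \eqref{eq:links}, and the logarithm of the number of distinct differences at level $l$ is $O(l)$. By \eqref{eq:bern}, for fixed $j$,
\[
\Bigl\Vert\sup_\theta|G_n^{j_n}-G_n^j|\Bigr\Vert_Q+\Bigl\Vert\sup_{|\theta-\theta'|\le2^{-Aj}/3}|G_n^j(\theta)-G_n^j(\theta')|\Bigr\Vert_Q\le C\sum_{l\ge j}l2^{-bl}+\frac{CHj_n^3}{\sqrt n}.
\]
Let $n\to\infty$ and then $j\to\infty$. With \eqref{eq:fine}, this proves (i).

\emph{Step 4: the limit.} For fixed $j$, removing the clipping changes $G_n^j(\theta)$ by $o(1)$ in $L^2$. The finite-dimensional laws of $G_n^j$ are thus asymptotically normal by the central limit theorem for $m$-dependent sequences. By \eqref{eq:links}, the unclipped sum is within $C\sum_{l\ge j}\sqrt l\,2^{-bl}$ of $n^{-1/2}\sum_i(F_i^\circ(\theta)-\mu(\theta))$ in $L^2$, for every $n$. The series defining $\Gamma$ converges absolutely, because its terms with $|h|\ge m_j$ are $O(2^{-bj})$. The limiting covariances of $G_n^j$ therefore tend to $\Gamma$ as $j\to\infty$. Steps 2 and 3 transfer finite-dimensional convergence to $\nu_n$. Combined with (i), this gives (iii); see van der Vaart and Wellner (1996, Section 1.5).
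\end{proof}

\begin{lemma}\label{l:bracket}
Under the conditions of Theorem \ref{t:equi}, there are $A$ and $u_0$ with the following property. For every $u\ge u_0$ and $\theta\in\Theta$, with $m=\lceil A\log u\rceil$, there is an event determined by $\eps_1,\dots,\eps_m$, of probability at least $1-3/u$, on which
\[
|F_m(\theta',x)-F_m(\theta,x_*)|\le1/u\qquad\text{for all }|\theta'-\theta|\le u^{-A}\text{ and all }x\in B_u.
\]
\end{lemma}

The proof uses a random tree of words. Fix a root $(\theta,x)$, a radius $R\ge\max\{1,|x|\}$, and a tolerance $\eta>0$. The \emph{position} of a word $w$ is $X^w(\theta,x)$. Let $\mathcal W_0$ contain only the empty word. A word $w\in\mathcal W_{i-1}$ with position $y$ has children as follows.
\begin{compactitem}
\item If $\min_j|g_j(\theta,y,\eps_i)|>\eta$, it has one \emph{natural} child, obtained by appending the regime that \eqref{eq:model} selects at $(\theta,y,\eps_i)$.
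\item Otherwise it \emph{branches}: all $2^J$ extensions of $w$ are children, and they are called \emph{founders}.
\end{compactitem}
The set $\mathcal W_i$ consists of the children with position in $B_R$. The empty word also counts as a founder. After its most recent founder, every line of descent follows the true recursion \eqref{eq:model} with parameter $\theta$.

By Assumption \ref{as:tame}\eqref{as:tame2} and independence of the shocks, the conditional expected number of founders that one word produces in one period is at most
\[
p:=C_1R^c\eta^q
\]
for a constant $C_1$. In particular, the probability of any branching up to time $n$ is at most $np$. Let $b(w)$ be the number of branchings in the line of descent of $w$.

\begin{lemma}\label{l:tree}
Suppose Assumption \ref{as:tame} holds.
\begin{inparaenum}[\upshape(i)]
\item For $z\ge1$, $\ev\sum_{w\in\mathcal W_n}z^{b(w)}\le(1+pz)^n$.
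\item Let $x\in B_u$. On the event $\Lambda_nu^c\le R$, the following holds for every $(\theta',x')\in\Theta\times B_u$ within $\eta/R$ of the root. For each $i\le n$, the first $i$ regimes of the path from $(\theta',x')$ form a word in $\mathcal W_i$. The states, thresholds, and outputs of this path are within $\eta$ of those computed from the root along that word.
\end{inparaenum}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:tree}]
Given the past, the children of $w$ contribute at most $z^{b(w)}(1+pz)$ in expectation, which proves (i). On the event in (ii), all positions lie in $B_R$, and all frozen paths and functions \eqref{eq:comp} are $R$-Lipschitz on $\Theta\times B_u$. This gives the bounds by $\eta$. Suppose the first $i-1$ regimes of $(\theta',x')$ form $w\in\mathcal W_{i-1}$. If $w$ branches, every extension lies in $\mathcal W_i$. If not, its thresholds exceed $\eta$ in absolute value and so have the same signs as those of $(\theta',x')$. The natural child is then the correct extension.
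\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bracket}]
Take $u\ge|x_*|$ and put $R=u^{c+2/q}$ and $\eta=R^{-5c/q}$, so that $p=C_1R^{-4c}$ and $R^{c+1}\eta\le1$. These quantities do not depend on $A$. We choose $A$ below and $u_0$ last. Cover $B_u$ by a net of mesh $\eta/(2R)$ with at most $C(uR/\eta)^d$ points, and grow a tree from $(\theta,\bar x)$ for each net point $\bar x\in B_u$.

Let $z_i=X_i(\theta,x_*)$ be the reference path. Define
\[
E=\Bigl\{\Lambda_mu^c\le R\ \text{ and }\ \min_j|g_j(\theta,z_{i-1},\eps_i)|>2\eta\text{ for all }i\le m\Bigr\}.
\]
The first condition keeps the reference path in $B_R$. Hence $\prob(E^c)\le Cm^cu^{-2}+Cmp\le2/u$ for large $u$.

Call a word of length $i$ \emph{far} if its position is more than $\eta^2$ from $z_i$. On $E$, the maps $g_j(\theta,\cdot,\eps_i)$ and $f_r(\theta,\cdot,\eps_i)$ are $R^{c+1}$-Lipschitz on $B_R$. The thresholds of a word that is not far are then within $R^{c+1}\eta^2\le\eta$ of those of the reference path, so the word does not branch.

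This allows us to modify each tree in two ways without changing it on $E$. First, a word that is not far always has just its natural child. Second, all words are deleted as soon as $z_i\notin B_R$. Both rules are adapted to the shocks. Let $N_i$ be the expected number of far words at time $i$ in one modified tree. The expected number of founders at time $l\ge1$ is at most $pN_{l-1}$.

Consider a founder present at time $l$. Its position and $z_l$ lie in $B_R$ and are determined by $\eps_1,\dots,\eps_l$. By \eqref{eq:gmc} and Markov's inequality, the conditional probability that the true path from this position is far $t\ge0$ periods later is at most
\[
\min\{1,CR^c\eta^{-2}\alpha^t\}\le(CR^c\eta^{-2}\alpha^t)^{q/4}\le\kappa\beta^{2t},\qquad\kappa:=CR^{3c},\quad\beta:=\alpha^{q/8}.
\]
Classify the far words by their most recent founder to obtain
\[
N_i\le\kappa\beta^{2i}+p\kappa\sum_{l=1}^iN_{l-1}\beta^{2(i-l)}.
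\]
Since $p\kappa=O(R^{-c})$, we have $2p\kappa\le\beta(1-\beta)$ for large $u$. If $N_l\le2\kappa\beta^l$ for $l<i$, the last term is at most $2p\kappa^2\beta^{i-1}/(1-\beta)\le\kappa\beta^i$. By induction, $N_i\le2\kappa\beta^i$ for all $i$.

The probability that any modified tree has a far word at time $m-1$ is therefore at most $C(uR/\eta)^d\kappa\beta^{m-1}$. The factor in front of $\beta^{m-1}$ is a constant times a fixed power of $u$. Choose $A$ so that, for large $u$, this probability is at most $1/u$ and $u^{-A}\le\eta/(2R)$.

Now suppose $E$ holds and there is no far word at time $m-1$. Let $|\theta'-\theta|\le u^{-A}$ and $x\in B_u$. By Lemma \ref{l:tree}(ii), the first $m-1$ regimes of $(\theta',x)$ form a word in the tree of a nearest net point. That word is not far. At time $m$, each $g_j$ and each $f_r$ along the path from $(\theta',x)$ is thus within $2\eta$ of its value along the reference path. By the definition of $E$, the two regimes at time $m$ agree. The outputs differ by at most $2\eta\le1/u$.
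\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
A \emph{mismatch} of two paths is a time at which their regimes differ. Put $V(x,x')=1+|x|^s+|x'|^s$, and let $\Theta_*$ be the set of parameters at which paths can meet. Steps 1--3 show that \eqref{eq:gmc} holds on a neighborhood of every point of $\Theta_*$.

\emph{Step 1: a fixed horizon.} Let $x,x'\in B_u$ and $\Delta=|\theta-\theta'|+|x-x'|\in(0,1]$. Apply Lemma \ref{l:tree}(ii) with $\eta=\Delta^{1/2}$ and $R=\Delta^{-q/(4c)}$. Unless $\Lambda_nu^c>R$ or a branching occurs, the two paths have no mismatch and stay within $\Delta^{1/2}$ up to time $n$. The exceptional probability is at most $C_nu^c\Delta^{q^2/(4c)}$. A bound on a probability remains valid when raised to the power $s/(2c)$. Hence, for some $a\in(0,s/2]$ that does not depend on $n$,
\begin{equation}\label{eq:finite}
\prob\bigl(\text{mismatch or distance above }\Delta^{1/2}\text{ by time }n\bigr)\le C_nV(x,x')^{1/2}\Delta^a.
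\end{equation}
This is trivially true for $\Delta>1$ as well.

\emph{Step 2: local stability.} Let both paths have parameter $\theta$, and divide time into blocks of length $T$. Let $V_j$ and $d_j$ be the value of $V$ and the distance between the paths after $j$ blocks. By Assumption \ref{as:stable}\eqref{as:stable1}, the conditional mean of $V_{j+1}$ is at most $\rho V_j+C$, so $\ev V_j\le CV_0$. Fix $\rho'\in(\rho,1)$. Outside a large compact set $\mathcal K=\{V\le M\}$, this conditional mean is at most $\rho'V_j$. The first $j\ge0$ at which the pair is in $\mathcal K$, denoted by $\sigma_0$, therefore satisfies
\begin{equation}\label{eq:return}
\prob(\sigma_0>j)\le V_0\rho'^j.
\end{equation}
Let $\xi$ be the first block containing a mismatch. Assumption \ref{as:stable}\eqref{as:stable2} gives $\ev(d_j^s;\xi>j)\le\rho^jd_0^s$. By \eqref{eq:finite} and the Cauchy--Schwarz and Jensen inequalities,
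\begin{equation}\label{eq:local}
\prob(\xi=j+1)\le C\,\ev\bigl(V_j^{1/2}d_j^a;\xi>j\bigr)\le CV_0^{1/2}d_0^a\rho^{ja/s}\le CV_0\rho^{ja/s}.
\end{equation}
In particular, $\prob(\xi<\infty)\le CV_0^{1/2}d_0^a$. None of these constants depends on $\theta$.

\emph{Step 3: from meeting to merging.} Fix $\theta_*\in\Theta_*$ and a pair in $\mathcal K$, and take $u$ from the definition of meeting. By Step 2, there is a $\delta\le1$ such that two paths starting in $B_{u+2}$ at distance below $3\delta$ never mismatch with probability at least $1/2$. The given pair meets to within $\delta$ at some time $n$ with some probability $p_1>0$. By \eqref{eq:finite}, for all nearby parameters and starting pairs, the paths are in $B_{u+2}$ and less than $3\delta$ apart at time $n$ with probability at least $p_1/2$. Compactness of $\mathcal K$ now gives a neighborhood of $\theta_*$, an integer $L$, and a $p_0>0$ with the following property. For every $\theta$ in the neighborhood and every pair in $\mathcal K$, there is no mismatch after block $L$ with probability at least $p_0$.

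Fix such a $\theta$ and any starting pair. If $\sigma_l<\infty$, let $\sigma_l'$ be the first block after $\sigma_l+L$ that contains a mismatch. Let $\sigma_{l+1}$ be the first $j\ge\sigma_l'$ at which the pair is in $\mathcal K$. Both are infinite if there is no such mismatch. Conditionally on the past at $\sigma_l<\infty$,
\[
\prob(\sigma_{l+1}<\infty)\le1-p_0,\qquad\prob(2j<\sigma_{l+1}-\sigma_l<\infty)\le C(\rho^{ja/s}+\rho'^j).
\]
For the second bound, there are two cases. Either $j<\sigma_l'-\sigma_l<\infty$, which is controlled by \eqref{eq:local} applied at $\sigma_l+L$. Or the pair is outside $\mathcal K$ from $\sigma_l+j$ through $\sigma_l+2j$, which is controlled by \eqref{eq:return} applied at $\sigma_l+j$.

It follows that, for some $\lambda>1$ close to one, the conditional mean of $\lambda^{\sigma_{l+1}-\sigma_l}1\{\sigma_{l+1}<\infty\}$ is at most $1-p_0/2$, and $\ev\lambda^{\sigma_0}\le CV_0$. Thus $\sum_l\ev(\lambda^{\sigma_l};\sigma_l<\infty)\le CV_0$. The pair always returns to $\mathcal K$, so no mismatch occurs more than $L$ blocks after the last finite $\sigma_l$. The probability of a mismatch after block $j$ is therefore at most $CV_0\lambda^{-j}$. Consequently,
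\[
\ev(1\wedge d_{2j})^s\le CV_0\lambda^{-j}+\rho^j\,\ev d_j^s\le CV_0(\lambda^{-j}+\rho^j).
\]
For $2jT\le n<2(j+1)T$, \eqref{eq:finite} with horizon $2T$ bounds the expectation in \eqref{eq:gmc} by
\[
C\,\ev\bigl(V_{2j}^{1/2}(1\wedge d_{2j})^a\bigr)\le CV_0(\lambda^{-j}+\rho^j)^{a/s}.
\]
This proves \eqref{eq:gmc} near $\theta_*$. Since $\Theta$ is compact, (a) implies (b). Theorem \ref{t:equi} shows that (b) implies (c), and (c) clearly implies (d).

\emph{Step 4: necessity.} Let $\chi$ apply $\arctan$ to each coordinate. Using the Euclidean norm, define the pseudometric
\[
\mathsf d\bigl((\theta,x),(\theta',x')\bigr)=\limsup_{n\to\infty}\Bigl(n^{-1}\sum_{i=0}^{n-1}\ev\bigl|\chi(X_i(\theta,x))-\chi(X_i(\theta',x'))\bigr|^2\Bigr)^{1/2}.
\]
If $\mathsf d((\theta,x),(\theta,x'))=0$ for all $x,x'$, then $\theta\in\Theta_*$. Indeed, the summands then tend to zero along some sequence of multiples of $T$. At these times both paths lie in a fixed $B_u$ with probability at least $1/2$, and $\chi$ has a Lipschitz inverse on $\chi(B_u)$. Conversely, by Step 3, these distances vanish for all $\theta$ near a point of $\Theta_*$. In particular, $\Theta_*$ is open in $\Theta$.

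Because the shocks are non-degenerate, there is a bounded $h$ with $\ev h(\eps_1)=0$ and $\ev h(\eps_1)^2=1$. The coordinates of $f_r(\theta,x,e)=\chi(x)h(e)$ are admissible. For this $f$, the difference $\nu_n(\theta,x)-\nu_n(\theta',x')$ is a normalized martingale with bounded increments. It is thus bounded in $L^4$, uniformly in its arguments, and the limit superior of its $L^2$ norm is $\mathsf d((\theta,x),(\theta',x'))$. So (c) forces $\mathsf d((\theta,x),(\theta,x'))=0$ and implies (a).

In the same way, (d) implies $\mathsf d((\theta,x),(\theta',x))\to0$ as $\theta'\to\theta$. If $\theta_l\in\Theta_*$ and $\theta_l\to\theta$, then
\[
\mathsf d\bigl((\theta,x),(\theta,x')\bigr)\le\mathsf d\bigl((\theta,x),(\theta_l,x)\bigr)+\mathsf d\bigl((\theta_l,x'),(\theta,x')\bigr)\to0.
\]
Under (d), the set $\Theta_*$ is therefore closed as well as open. If it is nonempty and $\Theta$ is connected, it equals $\Theta$.
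\end{proof}

\begin{proof}[Proof of Theorem \ref{t:log}]
Put $R=v^cn^{(c+1)/q}$, so that $E=\{\Lambda_nv^c\le R\}$ has probability $1-O(1/n)$. Take $\eta=n^{-a}$ with $a\ge1$ so large that $p\le n^{-2}$ for large $n$. Cover $\Theta\times B_v$ by a net of mesh $\eta/R$. It has at most $n^D$ points for some integer $D$ and all large $n$. Grow a tree from each net point. On $E$, every history that occurs belongs to one of the trees, and $\ev\#\mathcal W_n\le(1+p)^n\le e$ for each tree. This proves (i).

For (ii), Lemma \ref{l:tree}(i) with $z=n$ shows that a given tree has a word $w\in\mathcal W_n$ with $b(w)>D$ with probability at most $en^{-D-1}$. With probability $1-O(1/n)$, no tree has such a word.

By \eqref{eq:erg} and the Markov property, the Doob martingale of $\sum_{i\le t}F_i(\theta,y)$ has increments bounded uniformly in $t$, $\theta$, and $y$. Azuma's inequality and a union bound over $t$ give a constant $K$ such that
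\[
\sup_{\theta,y}\prob\Bigl(\max_{t\le n}\Bigl|\sum_{i=1}^t\bigl(F_i(\theta,y)-\mu(\theta)\bigr)\Bigr|>K\sqrt{n\log n}\Bigr)\le n^{-D-1}.
\]
Call a founder \emph{bad} if this event occurs for the true path from its position, driven by the subsequent shocks. Those shocks are independent of the founder's birth and position. The expected number of founders in a tree is at most $1+np(1+p)^n\le4$. So with probability $1-O(1/n)$, no tree has a bad founder.

Suppose all these events hold, and let $(\theta',x')$ be within $\eta/R$ of the net point $(\theta,x)$. Its history is a word in the tree of $(\theta,x)$. That word splits into at most $D$ branching steps and at most $D+1$ stretches of true paths from founders. By Lemma \ref{l:tree}(ii),
\[
\Bigl|\sum_{i=1}^nF_i(\theta',x')-n\mu(\theta)\Bigr|\le n\eta+CD+(D+1)K\sqrt{n\log n}.
\]
It remains to compare the centerings. With probability $1-O(1/n)$, the event $E$ holds and this particular tree never branches. The sums of outputs for $(\theta',x')$ and $(\theta,x)$ then differ by at most $n\eta\le1$. Since $f$ is bounded, their expectations differ by $O(1)$. By \eqref{eq:erg}, $\sum_i\ev F_i(\theta',x')=n\mu(\theta)+O(1)$ uniformly, which proves the upper bound. Example \ref{ex:switchc} gives the matching lower bound.
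\end{proof}

\begin{proof}[Proof of Corollary \ref{c:smm}]
By Theorem \ref{t:equi}, $M_n$ converges uniformly in probability to the continuous function $M(\theta)=W^{1/2}(\mu(\theta)-\mu(\theta_0))$. Its only zero on the compact set $\Theta$ is $\theta_0$, so $\hat\theta$ is consistent. The same theorem shows that
\[
\sup_{|\theta-\theta_0|\le\delta_n}\sqrt N\,|M_n(\theta)-M(\theta)-M_n(\theta_0)|\to0
\]
in probability whenever $\delta_n\to0$. By independence of data and simulation, $\sqrt NM_n(\theta_0)$ is asymptotically normal with mean zero and variance $W^{1/2}(\Sigma+\Gamma/\tau)W^{1/2}$. Together with near-minimization and the full-rank derivative at the interior point $\theta_0$, these are the conditions of Theorem 3.3 of Pakes and Pollard (1989), whose conclusion is the stated limit.
\end{proof}

\end{document}
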